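# Risk-Averse Optimal Control of Nonmonotone Semilinear Elliptic PDEs with Multiple States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk-averse optimal control of random semilinear elliptic equations without monotonicity. A control may then produce several states, and the linearized equation may be singular. For coercive compact perturbations of strongly monotone operators, the set of states is measurable and as integrable as in the monotone theory of Kouri and Surowiec. Our main results concern the best-case and worst-case cost over this set. They require $C^{1,1}$ data with polynomial bounds and moments of all orders, and an independent additive noise with regular densities that excites the finitely many noncoercive directions. The noise may be arbitrarily small. We prove that the adjoint state exists almost surely and belongs to $L^1$, and that the control-to-cost map is locally Lipschitz into $L^1$. Neither exponent can be raised. If the closed span of the noise modes contains the range of the control operator, then the expected cost is continuously differentiable. In that case, for risk measures such as the average value-at-risk, we obtain an optimality system with an additional, explicit singular multiplier. An example shows that this multiplier cannot be omitted.

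**Mathematics Subject Classification.** 49J20, 49J55, 49K20, 49K45, 90C15.

**Keywords.** Risk-averse optimization, nonmonotone PDEs, multiple states, bounded variation, singular multipliers.

## Introduction

Models of phase transitions and bistable reactions have several equilibria for the same input, and a small change of the input can create or destroy some of them. When such a system is operated under uncertainty, a control should account both for the random data and for the equilibria that the data permit. This leads to the problem

$$\min_{z\in Z_{\rm ad}}\ \mathcal R[F(z)]+\wp(z),\tag{1}$$

where $\mathcal R$ is a measure of risk, $\wp$ is the control cost, and $F(z)$ is the largest, or the smallest, value of a cost $J$ among the states generated by $z$. Our model for the state equation is

$$-\nabla\cdot(\kappa(\omega,x)\nabla u)+N(u,\omega,x)=B(\omega)z+b(\omega)+\sum_{j\ge1}\xi_j\psi_j\quad\text{in }D,\tag{2}$$

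with homogeneous Neumann conditions. Here $N$ is a polynomial in $u$, such as $u^3-u$, and the $\xi_j$ are independent random variables.

For monotone $N$, Kouri and Surowiec [12] proved that the unique state is measurable and integrable and depends differentiably on the control. They deduced existence of minimizers and an adjoint-based optimality system. Related work treats adaptive algorithms [10], sample approximation [13] and variational inequalities [1, 2], always with a unique state. The conclusion of [12] leaves the nonmonotone case open, already for polynomials and at the level of measurability and integrability.

On the deterministic side, see [8] for multistate systems, [9] for nonmonotone equations that remain uniquely solvable, and the recent work of Vexler [16] for possibly singular linearizations. Randomness adds a difficulty of its own. Scenarios with a singular linearization may have probability zero, and yet the jumps of $F$ across them contribute to the derivative of the risk.

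The purpose of this paper is to develop a first-order theory for (1) in this situation. Theorem 2.1 removes monotonicity from the measurability and integrability theorem of [12] and needs no noise. It uses classical selection arguments for random operator equations, cf. [11]. The main results are Theorems 2.3, 3.1 and 3.2. Under the noise and smoothness hypotheses of Section 2.1, the cost has bounded variation with respect to the noise. Its derivative is the adjoint state plus a finite singular measure, whose direction solves the *homogeneous* adjoint equation. If the range of $B$ lies in the closed span of the $\psi_j$, this gives an exact gradient formula and, for the risk measures of Section 1.2, optimality conditions.

We assume neither analyticity nor that the singularities are folds. For Gaussian noise, the controls need not act in the Cameron–Martin space, so a likelihood-ratio argument alone does not give differentiability. The key step is a perimeter bound for images of $C^{1,1}$ maps (Lemma 2.2).

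Several ideas come from elsewhere. We use a global finite-dimensional reduction in the spirit of Amann [3], Smale's approach to generic finiteness [14], the Kac–Rice computation [6], and slicing as in the theory of BV functions on Wiener space [5]. Coverings adapted to singular values appear in Yomdin's quantitative Sard theorem [17]. Surface terms are familiar from derivatives of probability functions [15].

Section 1 collects notation and background. Section 2 analyzes the states and their dependence on the noise, and Section 3 treats problem (1). Section 4 contains the examples that establish sharpness.

## 1. Notation, Definitions and Assumptions

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is a probability space, $U$ is a real separable Hilbert space, and $Z$ is a real reflexive Banach space. The set $Z_{\rm ad}\subset Z$ is nonempty, closed and convex, and $\wp:Z\to\mathbb R$ is convex and continuous. A map is *completely continuous* if it sends weakly convergent sequences to norm convergent ones. We write $\mathbb B_r$ for the open Euclidean ball of radius $r$ about the origin.

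### 1.1. Background

We use Sard's theorem for $C^1$ maps between manifolds of equal dimension, and the following facts from [4, Ch. 3]. For $W\in BV_{\rm loc}(\mathbb R^k)$, write $DW=\theta|DW|$ with $|\theta|=1$.

- **(B1)** The perimeter is countably subadditive. It is bounded by the $\mathcal H^{k-1}$-measure of the topological boundary.
- **(B2)** (Coarea formula and De Giorgi's theorem.) The measure $|DW|$ is the integral over $t\in\mathbb R$ of $\mathcal H^{k-1}$ restricted to the reduced boundary of $\{W>t\}$. For a.e. $t$, this boundary is, up to an $\mathcal H^{k-1}$-null set, a countable union of subsets of $C^1$ hypersurfaces to which $\theta$ is normal.
- **(B3)** (Chain rule.) If $v:\mathbb R\to\mathbb R$ is Lipschitz, then $D(v\circ W)=\hat\vartheta\,DW$, where
$$\hat\vartheta=\int_0^1v'\big(tW^++(1-t)W^-\big)\,dt$$
and $W^\pm$ are the approximate upper and lower limits of $W$. Moreover, $\nabla W=0$ a.e. on the set where $v'(W)$ does not exist.

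### 1.2. Measures of Risk

We assume that $\mathcal R:L^1\to\mathbb R$ is convex and continuous. For the optimality conditions we also need the following property.

- **(R)** For every $Y_0\in L^1$ there is a Lipschitz function $v$ such that $\mathcal R[Y]\le\mathbb E[v(Y)]$ for all $Y\in L^1$, with equality at $Y_0$.

Property (R) holds if $\mathcal R[Y]=\min_t\{t+\mathbb E[w(Y-t)]\}$ with $w$ convex and Lipschitz. Indeed, take $v=t_0+w(\cdot-t_0)$, where $t_0$ is optimal for $Y_0$. This covers the expectation, the average value-at-risk and its epi-regularization in [12, Sect. 1.3]. The property is preserved by convex combinations.

## 2. Analysis of the Control-to-State Mapping

### 2.1. Assumptions

We combine the linear and nonlinear parts of the equation into one operator $\Phi$ and set

$$\Sigma(\omega,f):=\{u\in U:\Phi(\omega,u)=f\},\qquad f\in U^*.$$

After discarding a null set, we may impose all hypotheses for every $\omega$.

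**Assumption 2.1** (Problem Data). The map $\Phi:\Omega\times U\to U^*$ is Carathéodory, and $\Phi(\omega,0)=0$.

1. For each $\omega$ there is a compact nonnegative $L\in\mathcal L(U,U^*)$ such that $\Phi(\omega,\cdot)+L$ is strongly monotone.
2. There are random variables $C>0$ and $C_0\ge0$ with $\langle\Phi(\cdot,u),u\rangle\ge C(\|u\|^2-C_0^2)$ for all $u$.
3. The maps $B:\Omega\to\mathcal L(Z,U^*)$ and $b:\Omega\to U^*$ are Bochner measurable, each $B(\omega)$ is compact, and $C_0+(\|B\|+\|b\|)/C\in L^q(\mathbb P)$ for some $q\in[1,\infty)$.

Assumptions 2.1 and 2.2 of [12] give the special case $L=0$, $C_0=0$, with the same $q$. To see this, note that linearity forces the coercivity exponent in [12, (6)] to equal two, and apply Hölder's inequality.

**Assumption 2.2** (Noise). Let $\rho\in C^1(\mathbb R)$ be a probability density such that $\rho$ and $\rho'$ decay faster than every power. Let $\gamma$ be the corresponding product measure on $\mathbb R^{\mathbb N}$. The modes $\psi_j\in U^*$ are such that $\psi\cdot\xi:=\sum_j\xi_j\psi_j$ converges $\gamma$-a.e., and its norm has moments of all orders.

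Every centered Gaussian measure on $U^*$ is of this form. Bounded noise is also allowed, and all but finitely many modes may vanish. We denote by $\Xi$ the set on which the series converges and by $X$ the closed span of the modes. We further set

$$P_ku:=(\langle\psi_j,u\rangle)_{j\le k},\qquad \rho_k(y):=\prod_{j\le k}\rho(y_j),\qquad \zeta:=-\rho'/\rho,$$

with $\zeta=0$ on $\{\rho=0\}$. Note that $\rho'$ also vanishes on that set.

**Assumption 2.3** (Smoothness and Gårding Inequality). The cost $J:\Omega\times U\to\mathbb R$ is Carathéodory, and $\Phi$ and $J$ are continuously Fréchet differentiable in $u$. There are $n\ge1$, $\alpha\ge0$ and a random variable $K\ge1$ with moments of all orders such that:

1. $C^{-1}$, $C_0$, $\|B\|$ and $\|b\|$ are at most $K$.
2. On $\{\|u\|\le R\}$, $R\ge1$, the quantities $|J|$, $\|J'\|$, $\operatorname{Lip}J'$ and $\operatorname{Lip}\Phi'$ are at most $KR^\alpha$.
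3. For all $u,w\in U$,
$$\langle\Phi'(\cdot,u)w,w\rangle\ge K^{-1}\|w\|^2-K|P_nw|^2.\tag{3}$$

On the probability space $(\Omega\times\Xi,\mathbb P\otimes\gamma)$ we define the random cost by

$$F(z)(\omega,\xi):=V\big(\omega,B(\omega)z+b(\omega)+\psi\cdot\xi\big),\qquad V(\omega,f):=\min_{u\in\Sigma(\omega,f)}J(\omega,u).$$

All results hold equally with the maximum in place of the minimum, as one sees by replacing $J$ with $-J$.

### 2.2. Application of the Assumptions to the PDE (2)

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, and let $U=H^1(D)$. Suppose $\kappa\ge\kappa_0>0$, $\kappa(\omega,\cdot)\in L^\infty(D)$, and

$$N(y,\omega,x)=\sum_{i=1}^lc_i(\omega,x)y^i .$$

Here $l\ge3$ is odd, with $l\le5$ if $d=3$. All coefficients are jointly measurable, the $c_i$ are uniformly bounded, and $c_l$ has a positive lower bound. Let $B$ and $b$ be as in Assumption 2.1, with moments of all orders.

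Since $U\subset L^{l+1}(D)$, the operator $\Phi(\omega,\cdot)$ is a continuous polynomial map. There is a constant $c_*$ with $\partial_yN\ge-c_*$ and $N(y)y\ge y^2-c_*$. Hence Assumption 2.1 holds, with $L$ a multiple of the $L^2$ inner product. Parts 1 and 2 of Assumption 2.3 hold for quadratic tracking costs, and for the cost $\frac12\int_{D_o}\max\{0,1-u\}^2\,dx$ of [12].

Suppose that $X=U^*$. Then for every $\varepsilon>0$ there is an $n$ with

$$\|w\|_{L^2}^2\le\varepsilon\|w\|^2+n|P_nw|^2\qquad\forall w\in U.$$

Otherwise we would find a bounded sequence $w_n$ with $\|w_n\|_{L^2}=1$ and $\langle\psi_j,w_n\rangle\to0$ for all $j$. It would converge weakly to zero, contradicting Rellich's theorem. Since

$$\langle\Phi'(u)w,w\rangle\ge\kappa_0\|w\|^2-(\kappa_0+c_*)\|w\|_{L^2}^2,$$

inequality (3) follows. Thus every noise in Assumption 2.2 whose modes have dense span is admissible, however small or spatially smooth it is.

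### 2.3. Properties of the Control-to-State Map

**Theorem 2.1.** *Let Assumption 2.1 hold. Then $\Sigma$ is a measurable multifunction on $\Omega\times U^*$ with nonempty compact values, and*

$$\|u\|\le C_0+\|f\|/C\qquad\forall u\in\Sigma(\cdot,f).\tag{4}$$

*For every $z\in Z$, the multifunction $\mathcal S(z):=\Sigma(\cdot,Bz+b)$ has measurable selections, and all of them belong to $L^q(\mathbb P;U)$. If $z_i\rightharpoonup z$, then $\sup_{u\in\mathcal S(z_i)}\operatorname{dist}(u,\mathcal S(z))\to0$ pointwise and in $L^q(\mathbb P)$.*

*Proof.* Fix $\omega$. By the Browder–Minty theorem, $T=(\Phi+L)^{-1}$ is defined and Lipschitz on $U^*$. If $u=tT(f+Lu)$ with $t\in(0,1]$, then $w=u/t$ solves $\Phi(w)+(1-t)Lw=f$. Testing with $w$ gives $\|w\|\le C_0+\|f\|/C$. This proves (4), and Schaefer's fixed point theorem gives a solution.

If $\Phi(u_i)$ converges, then $u_i$ is bounded. Hence $u_i=T(\Phi(u_i)+Lu_i)$ has a convergent subsequence. So $\Phi$ is proper and $\Sigma(\omega,f)$ is compact.

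Let $U_0\subset U$ be countable and dense. Let $g$ and $e$ be real functions that are measurable in $(\omega,f)$ and continuous in $u$. Continuity and properness give

$$\min_{u\in\Sigma(\omega,f),\ e(u)=0}g(u)=\sup_{i\in\mathbb N}\ \inf\big\{g(u):u\in U_0,\ \|\Phi(\omega,u)-f\|+|e(u)|<1/i\big\},\tag{5}$$

with the value $+\infty$ for empty sets. The right-hand side is measurable. Taking $g(u)=\|u-w\|$ shows that $\Sigma\cap\{e=0\}$, and in particular $\Sigma$, is measurable. On its domain it therefore has a sequence of measurable selections that is pointwise dense [7, Thm. III.9].

Integrability follows from (4). If $z_i\rightharpoonup z$, then $Bz_i\to Bz$ pointwise, and the last claim follows from properness and dominated convergence. ∎

From now on, Assumptions 2.1–2.3 hold. By (3), $\Phi'(u)$ is a finite-rank perturbation of an isomorphism, so it is Fredholm of index zero. We call $u$ *degenerate* if $\Phi'(u)$ is not invertible. We write $\Delta=\Delta(\omega)$ for the image of the degenerate points under $\Phi$. This set is closed because $\Phi$ is proper.

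Formula (5) shows that $V$ is jointly measurable. Applied with $e=|J-V|$ and with $e(u)=\inf_{\|w\|=1}\|\Phi'(u)w\|$, it provides measurable selections of the minimizing states and of the degenerate states. It also shows that $\{(\omega,f):f\in\Delta(\omega)\}$ is measurable.

If $f\notin\Delta$, the inverse function theorem and properness show that, near $f$, the set $\Sigma$ consists of finitely many $C^1$ branches with derivatives $\Phi'(u)^{-1}$. In particular, $V$ is locally Lipschitz outside $\Delta$.

For the rest of Section 2 we fix $\omega$ and suppress it. The constants $c,\beta$ may change from line to line. They depend only on $\alpha$, $\rho$, the number $k\ge n$ of modes under consideration, $\psi_1,\dots,\psi_k$, and upper bounds for the moments of the noise. In statements that do not mention $k$, we take $k=n$.

By (3), the operator $\Phi+KP_k^*P_k$ is strongly monotone. Its inverse $T_k$ is $C^1$ and satisfies $T_k(0)=0$. With $u=T_k(f)$, we have

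$$T_k'(f)=G(u):=(\Phi'(u)+KP_k^*P_k)^{-1},\qquad\|G(u)\|\le K.$$

For $g\in U^*$ and $a\in\mathbb R^k$, define

$$u(a):=T_k(g+P_k^*a),\qquad\varphi(a):=a-KP_ku(a),\qquad \tilde J(a):=J(u(a)).$$

Let $Q=(-1,1)^k$.

**Lemma 2.1.** *Let Assumptions 2.1–2.3 hold, and let $k\ge n$.*

1. *The map $a\mapsto u(a)$ is a bijection from $\varphi^{-1}(y)$ onto $\Sigma(g+P_k^*y)$.*
2. *With $u=u(a)$, the map $P_k$ is a bijection from $\ker\Phi'(u)^*$ onto $\ker\varphi'(a)^\top$, with inverse $KG(u)^*P_k^*$. In particular, $u$ is degenerate if and only if $a$ is a critical point of $\varphi$.*
3. *There are $1\le R,M\le c(K+\|g\|)^\beta$ such that $\varphi^{-1}(Q)\subset\mathbb B_R$, and such that $M$ bounds $|\tilde J|$, $|\tilde J'|$, $\|\varphi'\|$, $\operatorname{Lip}\tilde J'$ and $\operatorname{Lip}\varphi'$ on $\mathbb B_{4R}$.*
4. *For all $u,w\in U$, we have $\|w\|\le K\big(|P_nw|+\|\Phi'(u)^*w\|\big)$.*

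*Proof.* We have $\Phi(u(a))=g+P_k^*\varphi(a)$. Conversely, if $\Phi(u)=g+P_k^*y$, then $a=y+KP_ku$ is the unique point of $\varphi^{-1}(y)$ with $u(a)=u$. This proves part 1.

Next, $\varphi'(a)=I-KP_kGP_k^*$, and $\Phi'(u)^*p=0$ is equivalent to $p=KG^*P_k^*P_kp$. Applying $P_k$ to the last identity shows that $P_kp\in\ker\varphi'(a)^\top$. Conversely, if $\theta$ lies in this kernel, then $p=KG^*P_k^*\theta$ satisfies $P_kp=\theta$, and hence $\Phi'(u)^*p=0$. This proves part 2.

The bound on $R$ follows from $a=y+KP_ku$ and (4). The bound on $M$ follows from Assumption 2.3 together with

$$\|u(a)\|\le K\|g+P_k^*a\|,\qquad \|G(u)-G(w)\|\le K^2\|\Phi'(u)-\Phi'(w)\|.$$

Finally, (3) gives $\|w\|^2\le K^2|P_nw|^2+K\|\Phi'(u)^*w\|\|w\|$, which implies part 4. ∎

For $f\in U^*$, we write $f_\xi:=f+\psi\cdot\xi$ and $\Xi_f:=\{\xi\in\Xi:f_\xi\in\Delta\}$.

**Theorem 2.2.** *Let Assumptions 2.1–2.3 hold. For every $f\in U^*$, we have $\gamma(\Xi_f)=0$ and*

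$$\int_\Xi\sum_{u\in\Sigma(f_\xi)}\big(1+\|\Phi'(u)^{-1}\|\big)\,d\gamma\le c(K+\|f\|)^\beta.$$

*Consequently, for each control $z$, the states almost surely form finitely many $C^1$ branches on a random neighborhood of $z$. The number of branches and the sum of the norms of their derivatives at $z$ belong to $L^1(\mathbb P\otimes\gamma)$.*

*Proof.* By Lemma 2.1 and Sard's theorem, $\{y:g+P_k^*y\in\Delta\}$ is a Lebesgue null set for every $g$ and every $k\ge n$. Fubini's theorem gives $\gamma(\Xi_f)=0$.

Take $k=n$. At regular points,

$$\Phi'(u)^{-1}=G+KGP_n^*\varphi'(a)^{-1}P_nG,$$

and on $\mathbb B_R$ we have $|\det\varphi'|\,(1+\|\varphi'^{-1}\|)\le2M^n$. The area formula therefore gives

$$\int_Q\sum_{u\in\Sigma(g+P_n^*y)}\big(1+\|\Phi'(u)^{-1}\|\big)\,dy\le c(K+\|g\|)^\beta.$$

Replacing $g$ by $g+P_n^*i$ gives the corresponding bound on $i+Q$ for $i\in\mathbb Z^n$. These bounds are summable against the rapidly decreasing weight $\rho_n$. We conclude by setting $g=f+\sum_{j>n}\xi_j\psi_j$ and integrating over the remaining coordinates. The last assertions follow with $f=Bz+b$, since $K$ has moments of all orders. ∎

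### 2.4. Regularity with Respect to the Random Inputs

Theorem 2.2 controls $V$ away from $\Delta$, but says nothing about its jumps. The next lemma controls these without any information on the structure of the singularities.

**Lemma 2.2.** *Let $m\ge2$, and let $\Psi:\mathbb B_2\subset\mathbb R^m\to\mathbb R^m$ be $C^1$ with $\|\Psi'\|\le M$ and $\operatorname{Lip}\Psi'\le M$. Then there is a Borel set $E\subset\Psi(\mathbb B_2)$ such that $\Psi(\mathbb B_1)\setminus E$ is a null set and $\operatorname{Per}(E)\le c_mM^{m-1}$.*

*Proof.* By scaling, we may assume $M=1$. Let $x_0\in\mathbb B_1$ be a regular point, let $1\ge s_1\ge\dots\ge s_m>0$ be the singular values of $\Psi'(x_0)$, and put $r=s_{m-1}/2$. After rigid motions of the domain and the target, we have $x_0=0$, $\Psi(0)=0$ and $\Psi'(0)=\operatorname{diag}(s_i)$. For $|x|<1$ set

$$\Lambda=\operatorname{diag}(s_1,\dots,s_{m-1},s_{m-1}),\qquad\tilde\Psi(x)=(r\Lambda)^{-1}\Psi(rx),$$

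$$\Theta(x)=\big(\tilde\Psi_1(x),\dots,\tilde\Psi_{m-1}(x),x_m\big).$$

Then $\|\tilde\Psi'(x)-\tilde\Psi'(0)\|\le r/s_{m-1}=1/2$. Hence $\|\tilde\Psi'\|\le3/2$ and $\|\Theta'-I\|\le1/2$. It follows that $\Theta$ is injective, its inverse is $2$-Lipschitz, and its image contains $\mathbb B_{1/2}$.

Let $\delta=1/(4\sqrt m)$. The compact set $A=\Theta^{-1}([-\delta,\delta]^m)$ contains $\mathbb B_{\delta/2}$. On the cube we have $\tilde\Psi\circ\Theta^{-1}(y',y_m)=(y',h(y',y_m))$ with a $3$-Lipschitz function $h$. By the intermediate value theorem,

$$\tilde\Psi(A)=\Big\{(y',t):y'\in[-\delta,\delta]^{m-1},\ \min_{|y_m|\le\delta}h(y',y_m)\le t\le\max_{|y_m|\le\delta}h(y',y_m)\Big\}.$$

This is the region between two $3$-Lipschitz graphs, and $|h|\le3/4$. Its boundary is therefore rectifiable and has area at most $c_m$. The linear map $r\Lambda$ multiplies $(m-1)$-dimensional area by at most

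$$r^{m-1}s_1\cdots s_{m-1}\le2r^m.$$

We return to the original coordinates. By (B1), each regular point $x_0\in\mathbb B_1$ has a compact neighborhood $A(x_0)\subset\mathbb B_2$ with

$$x_0+\mathbb B_{\delta r/2}\subset A(x_0),\qquad\operatorname{Per}\big(\Psi(A(x_0))\big)\le c_mr^m .$$

Vitali's covering lemma provides countably many disjoint balls $x_i+\mathbb B_{\delta r_i/10}\subset\mathbb B_2$ whose fivefold enlargements cover all regular points of $\mathbb B_1$. Disjointness gives $\sum_ir_i^m\le c_m$. By (B1), the set $E=\bigcup_i\Psi(A(x_i))$ has perimeter at most $c_m$. The set $\Psi(\mathbb B_1)\setminus E$ consists of critical values and is therefore null. ∎

**Proposition 2.1.** *Let Assumptions 2.1–2.3 hold. Let $k\ge n$ and $g\in U^*$, and set $V_g(y):=V(g+P_k^*y)$.*

1. *We have $V_g\in BV_{\rm loc}(\mathbb R^k)$ and $\int\rho_k\,d|DV_g|\le c(K+\|g\|)^\beta$.*
2. *Write $DV_g=\theta|DV_g|$. For $|DV_g|$-a.e. $y$, every degenerate $u\in\Sigma(g+P_k^*y)$ satisfies $\theta(y)\in P_k\ker\Phi'(u)^*$.*

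*Proof.* By Lemma 2.1, $V_g(y)=\min\{\tilde J(a):\varphi(a)=y\}$, and $|V_g|\le M$ on $Q$. We apply Lemma 2.2 in dimension $k+1$ to

$$\Psi(x,t)=\big(\varphi(2Rx),\ \tilde J(2Rx)+12Mt^2\big).$$

The image of $\Psi$ lies in the epigraph of $V_g$. Moreover, $\Psi(\mathbb B_1)$ contains the part of the epigraph in $Q\times(-2M,2M)$, because each such point is attained with $|x|,|t|<1/2$. In this cylinder the epigraph thus agrees a.e. with a set $E$ of perimeter at most $c(MR^2)^k$.

Choose $\eta\in C_c^1(-2M,2M)$ with $0\le\eta\le1$ and $\eta=1$ on $[-M,M]$. For $\chi\in C^1_c(Q;\mathbb R^k)$ with $|\chi|\le1$,

$$-\int_QV_g\operatorname{div}\chi\,dy=\int_E\eta(s)\operatorname{div}\chi(y)\,dy\,ds\le\operatorname{Per}(E).$$

Hence $|DV_g|(Q)\le c(K+\|g\|)^\beta$. Summing over translates of $Q$, as in the proof of Theorem 2.2, gives part 1.

For part 2, consider the set of pairs $(f,\theta)\in U^*\times\mathbb R^k$ such that $(I-KP_kG(u)P_k^*)^\top\theta\ne0$ for some degenerate $u\in\Sigma(f)$. By properness, this is a countable union of closed sets. The exceptional set in part 2 is therefore Borel. By Lemma 2.1 and (B2), it suffices to prove the following claim.

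*If $\Gamma\subset\mathbb R^k$ is a $C^1$ hypersurface with normal $\nu$, then for $\mathcal H^{k-1}$-a.e. $y\in\Gamma$, every critical point $a\in\varphi^{-1}(y)$ satisfies $\varphi'(a)^\top\nu(y)=0$.*

The claim is trivial for $k=1$. For $k\ge2$, the set

$$\Gamma'=\{a\in\varphi^{-1}(\Gamma):\varphi'(a)^\top\nu(\varphi(a))\ne0\}$$

is a $C^1$ hypersurface by transversality. Its tangent space at $a$ contains $\ker\varphi'(a)$. A critical point of $\varphi$ that lies in $\Gamma'$ is thus a critical point of the restriction $\varphi:\Gamma'\to\Gamma$. By Sard's theorem, the images of these points form an $\mathcal H^{k-1}$-null set. ∎

We now combine the slices. Fix $f\in U^*$. For $\xi\notin\Xi_f$, let $u(\xi)\in\Sigma(f_\xi)$ be a measurable selection that realizes $V(f_\xi)$, and define the adjoint state $\lambda(\xi)$ by

$$\Phi'(u)^*\lambda=J'(u).\tag{6}$$

For $\xi\in\Xi_f$, let $\hat u(\xi)\in\Sigma(f_\xi)$ be a measurable selection of the degenerate states. A *test function* is a $C^1$ function of finitely many $\xi_j$ that is bounded together with its gradient.

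**Theorem 2.3.** *Let Assumptions 2.1–2.3 hold, and let $f\in U^*$. There are a finite measure $\sigma\ge0$ concentrated on $\Xi_f$ and a Borel map $p:\Xi\to U$ such that*

$$\Phi'(\hat u)^*p=0,\qquad|P_np|=1\qquad\sigma\text{-a.e.},\tag{7}$$

$$\int\|\lambda\|\,d\gamma+\int\|p\|\,d\sigma\le c(K+\|f\|)^\beta.\tag{8}$$

*For every Lipschitz function $v$, every $j\ge1$ and every test function $\chi$,*

$$\int v(V(f_\xi))\big(\zeta(\xi_j)\chi-\partial_j\chi\big)\,d\gamma=\int\chi\,\vartheta\,\langle\psi_j,\lambda\rangle\,d\gamma+\int\chi\,\hat\vartheta\,\langle\psi_j,p\rangle\,d\sigma.\tag{9}$$

*Here $\vartheta$ is any bounded measurable function that equals $v'(V(f_\xi))$ wherever this derivative exists. The weight $\hat\vartheta$ is given by (B3) in the variables $\xi_1,\dots,\xi_n$.*

The measure $\sigma$ is the measure $\sigma_n$ in (10) below. It is uniquely determined by (7) and by (9) with $v(t)=t$.

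*Proof.* For $k\ge n$, write $\xi=(y,\xi'')$ with $y\in\mathbb R^k$, and put $g=f+\sum_{j>k}\xi_j\psi_j$. Define

$$\sigma_k(A):=\iint 1_{A\cap\Xi_f}(y,\xi'')\,\rho_k(y)\,d|DV_g|(y)\,d\gamma(\xi'').\tag{10}$$

The measures $DV_g$ and $|DV_g|$ depend measurably on $\xi''$ because $V$ is Borel. By Proposition 2.1, $\sigma_k$ is finite. Write $DV_g=\theta^k|DV_g|$ and $D(v\circ V_g)=\hat\vartheta_kDV_g$. Computing these densities as limits of ratios over balls, we obtain versions that are jointly Borel in $(y,\xi'')$.

Outside the closed null set $\{y:g+P_k^*y\in\Delta\}$, the function $V_g$ is locally Lipschitz. There, the cost along the branch through $u(\xi)$ touches $V_g$ from above and has gradient $P_k\lambda$. Hence $\nabla V_g=P_k\lambda$ a.e.

We now integrate by parts in $y$ against $\chi\rho_k$. This is justified by a cutoff, Proposition 2.1 and the polynomial growth of $V$. Using (B3) and integrating over $\xi''$, we obtain for $j\le k$

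$$\int v(V(f_\xi))\big(\zeta(\xi_j)\chi-\partial_j\chi\big)\,d\gamma=\int\chi\vartheta\langle\psi_j,\lambda\rangle\,d\gamma+\int\chi\hat\vartheta_k\theta_j^k\,d\sigma_k.\tag{11}$$

Only the last term depends on $k$, and test functions determine finite Borel measures on $\Xi$. Applying (11) to the identity and to $v$ therefore gives

$$\theta^k_j\sigma_k=\theta^n_j\sigma_n,\qquad\hat\vartheta_k\theta^k_j\sigma_k=\hat\vartheta_n\theta^n_j\sigma_n\qquad(j\le n).\tag{12}$$

Set $p_k=KG(\hat u)^*P_k^*\theta^k$, where $G$ is formed with $P_k$. By Proposition 2.1 and Lemma 2.1, we have $p_k\in\ker\Phi'(\hat u)^*$ and $P_kp_k=\theta^k$, $\sigma_k$-a.e. By part 4 of Lemma 2.1, $P_n$ is injective on this kernel. Hence $d_k:=|P_np_k|>0$, $\sigma_k$-a.e.

Taking total variations in the first identity of (12) gives $\sigma_n=d_k\sigma_k$, so the two measures have the same null sets. Then (12) gives $P_np_k=d_kP_np_n$ and $\hat\vartheta_k=\hat\vartheta_n$. Injectivity yields $p_k=d_kp_n$. Consequently,

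$$\theta_j^k\sigma_k=\langle\psi_j,p_n\rangle\,\sigma_n\qquad\text{for all }j\le k.\tag{13}$$

Since $k$ is arbitrary, (7) and (9) hold with $\sigma=\sigma_n$, $p=p_n$ and $\hat\vartheta=\hat\vartheta_n$.

Finally, part 4 of Lemma 2.1 gives $\|p\|\le K$ and $\|\lambda\|\le K(|P_n\lambda|+\|J'(u)\|)$. Estimate (8) now follows from (4) and Proposition 2.1 with $k=n$. ∎

It is essential that (8) bounds $\lambda$ and $p$ in the norm of $U$. This will allow us to differentiate in directions that are not admissible shifts of the noise.

## 3. Analysis of the Optimal Control Problem

### 3.1. Differentiability, Existence of Minimizers, and Optimality Conditions

In this section, $\mathbb E$ and $L^s$ refer to $\mathbb P\otimes\gamma$.

**Proposition 3.1.** *Let Assumptions 2.1–2.3 hold. Then $F:Z\to L^s$ is completely continuous for every $s\in[1,\infty)$, and $F:Z\to L^1$ is Lipschitz on bounded sets. If $Z_{\rm ad}$ is bounded or the objective is coercive, then (1) has a solution.*

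*Proof.* If $z_i\rightharpoonup z$, then $Bz_i\to Bz$ pointwise. By Theorem 2.2, $V(\omega,\cdot)$ is almost surely continuous at $Bz+b+\psi\cdot\xi$. Dominated convergence gives $F(z_i)\to F(z)$ in $L^s$. Existence then follows from the direct method.

For the Lipschitz bound, fix $\omega$, and first let $h=P_k^*e$ with $e\in\mathbb R^k$. Mollification and the fundamental theorem of calculus give

$$\int|V_g(y+e)-V_g(y)|\,\rho_k(y)\,dy\le\int_0^1\!\!\int\rho_k\,d|e\cdot DV_{g+th}|\,dt .$$

We integrate over $\xi''$ and use $\nabla V_{g+th}=P_k\lambda$, (13) and (8), all at $f+th$. The result is

$$\int|V(f_\xi+h)-V(f_\xi)|\,d\gamma\le c(K+\|f\|+\|h\|)^\beta\|h\|,\tag{14}$$

with constants independent of $k$. By Theorem 2.2 and Fatou's lemma, (14) extends to all $h\in X$.

If $X\ne U^*$, we insert further independent modes $\varepsilon\psi_j'$ after the first $n$, where the $\psi'_j$ have dense span and $\sum_j\|\psi_j'\|<\infty$. For the enlarged noise, (14) holds for all $h\in U^*$, with constants that are uniform in $\varepsilon\in(0,1]$. Let $\varepsilon\to0$, using Theorem 2.2 for the original noise and Fatou's lemma. This proves (14) for all $h\in U^*$.

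To conclude, set $f=Bz+b$ and $h=B(z'-z)$, and integrate over $\omega$. ∎

For a control $z$, let $\lambda$, $p$, $\sigma_\omega$, $\vartheta$ and $\hat\vartheta$ be the objects of Theorem 2.3 for $f=B(\omega)z+b(\omega)$. We choose $u$, $\lambda$ and $\vartheta$ jointly measurable. By (8), $\lambda\in L^1(\mathbb P\otimes\gamma;U)$.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and suppose that $B(\omega)Z\subset X$ for all $\omega$. For every Lipschitz function $v$, the functional $\mathcal G_v(z):=\mathbb E[v(F(z))]$ is Fréchet differentiable. Its derivative is completely continuous and is given by*

$$\mathcal G_v'(z)h=\mathbb E\big[\vartheta\langle Bh,\lambda\rangle\big]+\int_\Omega\int_\Xi\hat\vartheta\,\langle Bh,p\rangle\,d\sigma_\omega\,d\mathbb P(\omega).\tag{15}$$

*Proof.* Fix $\omega$. For $f\in U^*$, choose $|\vartheta|\le\operatorname{Lip}v$ and set

$$H(f)=\int v(V(f_\xi))\,d\gamma,\qquad \ell(f)=\int\vartheta\lambda\,d\gamma+\int\hat\vartheta p\,d\sigma\in U.$$

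By (8), $\|\ell(f)\|\le c\operatorname{Lip}(v)(K+\|f\|)^\beta$. By (9) with $\chi=1$,

$$\langle\psi_j,\ell(f)\rangle=\int v(V(f_\xi))\,\zeta(\xi_j)\,d\gamma.\tag{16}$$

The decay of $\rho'$ makes $|\zeta(\xi_j)|(1+\|\psi\cdot\xi\|)^s$ integrable for every $s$. Theorem 2.2 and dominated convergence then show that $H$ and the right-hand side of (16) are continuous in $f$. Since $\ell$ is locally bounded, $f_i\to f$ implies

$$\langle h,\ell(f_i)-\ell(f)\rangle\to0\quad\text{uniformly for $h$ in compact subsets of }X.\tag{17}$$

For $h=P_k^*e$, a change of variables gives

$$H(f+th)=\iint v(V_g(y))\,\rho_k(y-te)\,dy\,d\gamma(\xi'').$$

Differentiating under the integral and using (16), we obtain

$$H(f+h)-H(f)=\int_0^1\langle h,\ell(f+th)\rangle\,dt.\tag{18}$$

By (17) and the continuity of $H$, this identity extends to every $h\in X$.

Now let $\omega$ vary. By (16) and the Pettis theorem, the restriction of $\ell(\omega,f)$ to $X$ is jointly measurable. Hence

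$$\mathcal D(z):=\int_\Omega B^*\ell(\omega,Bz+b)\,d\mathbb P\in Z^*$$

is well defined. Since $B(\omega)$ is compact with range in $X$, (17) and dominated convergence show that $\mathcal D$ is completely continuous. By (18),

$$\mathcal G_v(z+h)-\mathcal G_v(z)=\int_0^1\langle\mathcal D(z+th),h\rangle\,dt.$$

Thus $\mathcal G_v'=\mathcal D$, which is (15). The inner singular integral in (15) is measurable in $\omega$, because it equals $\langle Bh,\ell\rangle-\int\vartheta\langle Bh,\lambda\rangle\,d\gamma$. ∎

**Theorem 3.2.** *Let the hypotheses of Theorem 3.1 and property (R) hold, and let $z^\star$ be a local minimizer of (1). Then $\partial\mathcal R(F(z^\star))\neq\emptyset$. For every $\vartheta$ in this set and every measurable state $u$ that realizes $F(z^\star)$, the multipliers of Theorem 2.3 satisfy*

$$\Phi(u)=Bz^\star+b+\psi\cdot\xi,\qquad\Phi'(u)^*\lambda=J'(u)\qquad\mathbb P\otimes\gamma\text{-a.e.},\tag{19a}$$

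$$\Phi(\hat u)=Bz^\star+b+\psi\cdot\xi,\qquad\Phi'(\hat u)^*p=0\qquad\sigma_\omega\text{-a.e.},\tag{19b}$$

*and, for all $z\in Z_{\rm ad}$,*

$$\mathbb E\big[\vartheta\langle B^*\lambda,z-z^\star\rangle\big]+\int_\Omega\int_\Xi\hat\vartheta\,\langle B^*p,z-z^\star\rangle\,d\sigma_\omega\,d\mathbb P+\wp'(z^\star;z-z^\star)\ge0.\tag{19c}$$

*Here $\hat\vartheta$ is formed with the function $v$ that (R) associates with $F(z^\star)$.*

*Proof.* A continuous convex functional is subdifferentiable. Put $Y_0=F(z^\star)$. For all $Y\in L^1$,

$$\mathbb E[v(Y)]\ge\mathcal R[Y]\ge\mathbb E[v(Y_0)]+\mathbb E[\vartheta(Y-Y_0)].$$

Take $Y=Y_0+t1_A$ with $A$ measurable and $t$ rational. It follows that, almost surely, $v(Y_0+t)\ge v(Y_0)+\vartheta t$ for all $t$. Hence $\vartheta=v'(Y_0)$ a.e. on the set where this derivative exists, and $\vartheta$ is admissible in (15).

By (R), the functional $\mathcal G_v+\wp$ majorizes the objective of (1) and agrees with it at $z^\star$. So $z^\star$ is a local minimizer of $\mathcal G_v+\wp$ on $Z_{\rm ad}$, and Theorem 3.1 gives (19c). The equations (19a) and (19b) restate (6) and (7). ∎

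If there are no degenerate states, then $\sigma_\omega=0$ and (19) reduces to the system (18) of [12].

## 4. Examples

In both examples, $|D|=1$, $Z=Z_{\rm ad}=\mathbb R$, $b=0$, and $\rho$ is the standard normal density. We take $\langle\psi_1,w\rangle=\int_Dw\,dx$, $\psi_j=0$ for $j>1$, $Bz=z\psi_1$ and $J(u)=\int_Du\,dx$. The diffusion coefficient is a constant $\kappa_0$ with $\kappa_0\mu_1>1$, where $\mu_1$ is the first positive Neumann eigenvalue of $D$. For the nonlinearities below, Poincaré's inequality gives (3) with $n=1$. The hypotheses of Theorem 3.1 are therefore satisfied.

### 4.1. Cubic Nonlinearity

Let $N(u)=u^3-u$. If the right-hand side is a constant $t$, testing with $u-\int_Du\,dx$ shows that every state is constant. The worst-case cost is therefore $F(z)=Y(z+\xi_1)$, where $Y(t)$ is the largest real root of $y^3-y=t$.

The function $Y$ is increasing. It is smooth except at $t_0=-2/(3\sqrt3)$, where it jumps from $-2/\sqrt3$ to $1/\sqrt3$. We find $\lambda=(3Y^2-1)^{-1}$ and $p=1$, and (15) reads

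$$\frac{d}{dz}\mathbb E[F(z)]=\mathbb E[\lambda]+\sqrt3\,\rho(t_0-z).$$

Take $\mathcal R=\mathbb E$ and $\wp(z)=z^2/2$. Then (1) has a solution, and every solution satisfies

$$\mathbb E[\lambda]+z^\star=-\sqrt3\,\rho(t_0-z^\star)\ne0.$$

Thus no minimizer satisfies the system without the singular term, although the linearized equation is almost surely invertible and the adjoint state is integrable.

The jump also gives $\|F(z+h)-F(z)\|_{L^s}\ge c|h|^{1/s}$ for small $h$, with $c>0$. So $F$ is not locally Lipschitz into $L^s$ for any $s>1$. Nor is it differentiable into $L^1$. Its derivative would have to be the pointwise derivative $\lambda$, whose mean is not the derivative of $\mathbb E[F]$.

### 4.2. Higher Powers

Let $d\le2$ and $N(u)=u^l$ with $l\ge3$ odd. The state is the real $l$-th root of $z+\xi_1$, and

$$\lambda=l^{-1}|z+\xi_1|^{1/l-1}.$$

This function belongs to $L^s$ only for $s<l/(l-1)$. Since $l$ is arbitrary, Assumptions 2.1–2.3 do not imply $\lambda\in L^s$ for any fixed $s>1$.

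## 5. Conclusion and Outlook

For coercive compact perturbations of strongly monotone operators, measurability and integrability of the states survive the loss of monotonicity. Differentiability into Lebesgue spaces and the usual optimality system do not. Under Assumptions 2.1–2.3, the cost is still of bounded variation in the noise and locally Lipschitz into $L^1$ in the control. With the range condition on $B$ and property (R), the optimality system holds once it is corrected by a measure carried by the degenerate scenarios.

These sensitivity results require additive noise, and more smoothness and higher moments than the monotone theory. The optimality conditions also cover fewer risk measures. We have not treated nonlinearities without polynomial bounds, or problems in which the number $n$ in (3) is an unbounded random variable. On the computational side, sampled adjoint states almost surely miss the singular term in (15), so consistent gradient estimators must approximate it separately.
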